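\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{myclaim}{Claim}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Secure Message Transmission with One Adaptive Speaker on the Public Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure message transmission by public discussion, a sender and a receiver share an authentic public channel and $n$ synchronous wires, up to $t$ of which are corrupted. Shi, Jiang, Safavi-Naini and Tuhin showed that for $n\le 2t$ one invocation of the public channel is not enough if the invoker is fixed in advance or the protocol has three rounds. They left open the case of longer protocols that choose the invoker during the execution. We settle it. Suppose that, for all messages, a protocol has privacy error at most $\varepsilon$, fails with probability at most $\delta$, and has both players use the public channel with probability at most $\beta$. For $n\le 2t$, any number of rounds and at least two messages, we prove $\delta+\beta\ge 1-\sqrt{1/2+\varepsilon}$. For $\varepsilon=0$ and $n/2\le t<2n/3$, we give efficient protocols that approach this bound along the whole tradeoff. In this range the optimal error with one invocation, as an infimum, is therefore $1-1/\sqrt2\approx0.293$. A fixed invoker forces an error of about $1/2$ on long messages. For perfect privacy and long messages, we also show that the best success probability with one public speaker is $(1+o(1))(n-t)/n$ as $t/n\to1$.
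\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ecure} \emph{message transmission} (SMT) goes back to Dolev, Dwork, Waarts and Yung \cite{DDWY93}. A sender $\cS$ must convey a secret to a receiver $\cR$ over $n$ \emph{wires}, while an unbounded adversary reads and rewrites up to $t$ of them. The wires alone do not suffice when $n\le 2t$, even if a small error is tolerated \cite{FW00}.

An authentic channel changes this, although the adversary can read it. Franklin and Wright \cite{FW00}, using broadcast, and Garay and Ostrovsky \cite{GO08}, using \emph{public discussion} (SMT-PD), showed that one honest wire is then enough. The public channel is expensive to implement, so one asks how little it can be used. A protocol is called $(r,r')$-round if it has $r$ rounds, at most $r'$ of which use this channel. Its privacy and reliability errors are written $\varepsilon$ and $\delta$.

Shi, Jiang, Safavi-Naini and Tuhin \cite{SJST} gave a $(3,2)$-round protocol and proved that three rounds are necessary when $n\le 2t$. They proved that a second public round is necessary in two cases: when the invoker of the public channel is fixed in advance, and when $r=3$. Protocols in which the invoker depends on the execution are called \emph{PD-adaptive}. Whether a secure PD-adaptive $(r,1)$-round protocol exists for some $r\ge4$ is posed as an open problem in \cite{SJST}.

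\emph{Related work:} The closest later result is by Koshiba and Sawada \cite{KS10}, who showed that a public channel working in one given direction is insufficient. Garay, Givens and Ostrovsky \cite{GGO10} obtained $(3,2)$-round protocols with public communication logarithmic in the message length. Wang and Safavi-Naini \cite{WS14} extended the three-round bound to adversarial wiretap channels. We know of no earlier result on the open case.

\begin{table*}
\centering
\caption{Protocols in which only one player uses the public channel in each execution ($n\le 2t$, $q$ messages)}
\label{tbl:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Invoker} & \textbf{Rounds} & \textbf{Invocations} & \textbf{Result} & \textbf{Reference}\\
\hline
fixed & any & 1 & $\varepsilon+\delta\ge1-\frac1q$ or $\delta\ge\frac12(1-\frac1q)$ & \cite{SJST}\\
\hline
adaptive & 3 & 1 & $3\varepsilon+2\delta\ge1-\frac3q$ & \cite{SJST}\\
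\hline
adaptive & any & any & $\delta\ge1-\sqrt{1/2+\varepsilon}$ & Theorem \ref{the:main}\\
\hline
adaptive & $O(\log^*(nq/\eta))$ & 1 & $\varepsilon=0$, $\delta\le1-1/\sqrt2+\eta$ is achievable if $t<2n/3$ & Theorem \ref{the:protocol}\\
\hline
\end{tabular}
\end{table*}

\subsection{Our Results}
Let $\beta$ bound the probability that both players use the public channel. An $(r,1)$-round protocol has $\beta=0$. Our main result (Theorem \ref{the:main}) is that, for $n\le2t$ and $q\ge2$ messages, every protocol satisfies
\begin{equation}\label{eq:main}
\delta+\beta\ \ge\ 1-\sqrt{1/2+\varepsilon}.
\end{equation}
The number of rounds, the number of invocations and the rule that selects the invoker are arbitrary. So the answer to the question of \cite{SJST} is negative. Moreover, in any protocol with negligible errors, some attack makes both players speak in public with probability at least about $0.29$.

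Second, (\ref{eq:main}) is tight when $\varepsilon=0$ and $n/2\le t<2n/3$. Every pair $\delta,\beta\ge0$ with $\delta+\beta=1-1/\sqrt2$ can then be approached within $\eta$ in $O(\log^*(nq/\eta))$ rounds (Theorem \ref{the:protocol}). At one end we get a one-invocation protocol with error about $0.293$. The bounds of \cite{SJST} give about $1/2$ for long messages, so they do not extend to all protocols with their original constants. At the other end we get a protocol with negligible error that needs its second invocation with probability at most $0.293$.

Third, we consider larger fractions of corrupted wires. Let $k=\lfloor n/(n-t)\rfloor\ge2$. For $\varepsilon=\beta=0$ and $q\to\infty$, the best success probability lies between $1/k$ and $(1+O(\sqrt{\ln k/k}))/k$ (Corollary \ref{cor:large}). We do not determine its exact value for $k\ge3$.

Table \ref{tbl:results} compares the first two results with those of \cite{SJST}.

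\subsection{Discussion}
A PD-adaptive protocol can learn from \emph{silence}, a resource studied in other settings by Lamport \cite{L84} and by Goren and Moses \cite{GM18}. The attacks in \cite{FW00,SJST} impersonate a player on the corrupted wires. If the protocol tells the impostor to speak in public, it cannot do so, and its silence exposes it. Our protocol is built on this effect.

For the lower bound we connect several copies of each player, in the style of Fischer, Lynch and Merritt \cite{FLM86}. We then multiply the conditional success probabilities of disjoint sender--receiver pairs. Such products are familiar from parallel repetition of interactive proofs and from Kitaev's bound on coin flipping (see \cite{ABDR04}). Here we sum them over matchings, and use privacy to bound the sum at the first attempt to speak in public. An earlier exact result of a similar kind is the optimal probability $(\sqrt5-1)/2$ for three-party Byzantine agreement, due to Graham and Yao \cite{GY89}.

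Our constant $1-1/\sqrt2$ is the smaller root of $1-4x+2x^2$. It is also Shearer's local lemma threshold \cite{S85} for the four-cycle. That connection suggested the coin biases in our protocol, but the proofs do not use it.

\subsection{Organization}
Section II fixes the model. Section III proves the lower bounds, and Section IV gives the protocols. Section V lists what remains open.

\section{Preliminaries}
\subsection{Model and Notations}
We work in the model of \cite{SJST}.

\noindent\emph{\underline{Network model.}} A protocol has a finite number $r$ of synchronous rounds, each with a prescribed initiator. The initiator may send a string on each wire and on the public channel. Whether the public channel is used may depend on the initiator's whole view. Public messages cannot be changed, blocked or forged. The players' coins are independent. Coins and traffic range over finite sets.

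\noindent\emph{\underline{Adversary model.}} The adversary $\cA$ is computationally unbounded and corrupts up to $t<n$ wires. In each round it sees the traffic on these wires and on the public channel, and then decides what the corrupted wires deliver. Our lower bounds use only static corruptions. Our protocols tolerate adaptive ones.

\noindent\emph{\underline{Notations.}} The message space is $\mathbf M$, and $q=|\mathbf M|\ge2$. The input of $\cS$ is $M_S$ and the output of $\cR$ is $M_R$. Absence of traffic is written $\bot$. We put
\[
h=n-t,\qquad k=\lfloor n/h\rfloor,\qquad \alpha=1-1/\sqrt2 .
\]
Thus $n\le2t$ means $k\ge2$, and $n/2\le t<2n/3$ means $k=2$. Finally, $(k)_j=k(k-1)\cdots(k-j+1)$.

\subsection{Definitions}
The \emph{view} of a party consists of its coins and everything it observes. An execution is \emph{two-sided} if both players use the public channel in it, and \emph{one-sided} otherwise.

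\begin{definition}
A protocol is an $(\varepsilon,\delta,\beta)$-SMT-PD protocol if the following hold for every adversary.
\begin{itemize}
\item \textbf{Privacy:} For any two values of $M_S$ and any fixed coins of $\cA$, the two views of $\cA$ have statistical distance at most $\varepsilon$.
\item \textbf{Reliability:} For every value of $M_S$, $\Pr[M_R\ne M_S]\le\delta$.
\item \textbf{Public use:} For every value of $M_S$, the execution is two-sided with probability at most $\beta$.
\end{itemize}
The protocol is \emph{$\varepsilon$-private} if the first condition holds. It is \emph{one-sided} if $\beta=0$.
\end{definition}

The first two conditions are those of \cite{SJST}, where they are required for every message distribution; see also \cite[Definition 1]{FKY}. By averaging, the privacy bound also holds when the coins of $\cA$ are random.

\begin{definition}
An execution is \emph{good} if it is one-sided and $M_R=M_S$. We write $\sigma=\sigma(\Pi)$ for the infimum, over messages and adversaries, of the probability that an execution of $\Pi$ is good.
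\end{definition}

Clearly $\sigma\ge1-\delta-\beta$.

\section{Lower Bounds for SMT-PD Protocols}
We begin with the bounds of Shi et al.\ on one invocation. They are stated for comparison and are not used in our proofs.

\begin{theorem}[\cite{SJST}]\label{the:old}
Let $n\le2t$, and consider an $(r,1)$-round protocol with errors $\varepsilon,\delta$. (i) If its invoker is fixed, then $\varepsilon+\delta\ge1-1/q$ or $\delta\ge\frac12(1-1/q)$. (ii) If it is PD-adaptive and $r=3$, then $3\varepsilon+2\delta\ge1-3/q$.
\end{theorem}

The next lemma is essentially \cite[Lemma 2]{SJST}.

\begin{lemma}\label{lem:guess}
In an $\varepsilon$-private protocol, if $M_S$ is uniform on a set of $Q$ messages, then $\cA$ guesses it with probability at most $\varepsilon+1/Q$.
\end{lemma}
\begin{IEEEproof}
Fix a message $m^*$. For each $m$, the probability of guessing $m$ when $m$ is sent exceeds the probability of guessing $m$ when $m^*$ is sent by at most $\varepsilon$. Average over the $Q$ values of $m$.
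\end{IEEEproof}

\subsection{A Family of Coupled Attacks}
Fix a protocol $\Pi$, integers $2\le j\le s\le k$, and disjoint sets $W_0,\dots,W_{k-1}$ of $h$ wires each. Take copies $\cS_0,\dots,\cS_{s-1}$ of the sender, with messages $m_0,\dots,m_{s-1}$, and copies $\cR_0,\dots,\cR_{j-1}$ of the receiver. All copies have independent coins. Join $\cS_a$ to $\cR_b$ by the wires
\[
W_{ab}=W_{(a+b)\bmod k}.
\]
Each copy meets its different neighbours on disjoint sets of wires. On its other wires it receives $\bot$.

\noindent\emph{\underline{Main run.}} All copies follow $\Pi$, and no public message is delivered. Let $T(P)$ be the first round in which copy $P$ tries to use the public channel, or $r+1$ if there is none. If $T(P)\le r$, we say that $P$ \emph{retires} in that round. Everything it sends in that round and later is replaced by $\bot$.

\noindent\emph{\underline{Side runs.}} Each copy $P$ that retires has its own side run, which starts from the state of the main run after round $T(P)-1$. The participants are $P$ and its \emph{audience}, meaning the copies of the opposite role that have not yet retired. Wires from absent copies deliver $\bot$. The traffic of $P$ is now delivered, and its public messages reach the whole audience. A member of the audience that tries to use the public channel \emph{drops out}: everything it sends in that round and later is replaced by $\bot$.

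Let $O_b^a$ be the output of $\cR_b$ in the side run of $\cS_a$, if it takes part. Let $O_b$ be its output in its own side run, or in the main run if it never retires.

\noindent\emph{\underline{The attack $\cA_{ab}$.}} This adversary treats the real players as $\cS_a$ and $\cR_b$. It corrupts the $t$ wires outside $W_{ab}$ and simulates all other copies. It follows the main run until a real player uses the public channel. From that round on it follows that player's side run. If the second real player also uses the public channel, it blocks all further traffic on its wires.

This is a valid attack. The real players meet simulated copies only on corrupted wires, and the only public messages they must receive are each other's.

All these attacks are now defined on one probability space. Let $X_{ab}$ indicate that the execution under $\cA_{ab}$ is good. The construction gives two facts.
\begin{itemize}
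\item[(A)] If $T(\cS_a)<T(\cR_b)$, then $X_{ab}=1$ exactly when $\cR_b$ does not drop out of the side run of $\cS_a$ and $O_b^a=m_a$.
\item[(B)] If $T(\cS_a)\ge T(\cR_b)$, then $X_{ab}=1$ implies $O_b=m_a$.
\end{itemize}

\noindent\emph{\underline{Values.}} We compare $\cA_{ab}$ with the best attack on the same wires and the same message $m_a$. A \emph{transcript} $\tau$ lists two items for each round so far. One is the initiator's output $o$ on the public channel and the wires outside $W_{ab}$. The other is the adversary's delivery $d$ on those wires. The real players' coins \emph{fit} $\tau$ if, given the deliveries in $\tau$, they produce the outputs in $\tau$.

Condition the players' coins on fitting $\tau$. Let $v_{ab}(\tau)\in[0,1]$ be the minimum probability of a good execution, over all strategies for the remaining rounds on the wires outside $W_{ab}$. For the empty transcript, $v_{ab}\ge\sigma$. Since the adversary sees $o$ before choosing $d$,
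\begin{equation}\label{eq:value}
v_{ab}(\tau)\le\sum_o\Pr[o\mid\tau]\,\min_d v_{ab}(\tau,o,d).
\end{equation}

Let $\tau_{ab}^i$ be the transcript of the first $i$ rounds under $\cA_{ab}$, and put
\[
T_{ab}=\min\{T(\cS_a),T(\cR_b),r\},\qquad V_{ab}=v_{ab}\big(\tau_{ab}^{T_{ab}}\big).
\]
Through round $T_{ab}$ this transcript can be read from the main run. Its outputs are those that $\cS_a$ and $\cR_b$ attempt. Its deliveries are those of the main run, except that they are $\bot$ in a round where one of these two copies retires.

Let $Z_{ab}$ consist of $\tau_{ab}^{T_{ab}}$ and the coins of all other copies. It is part of the view of $\cA_{ab}$. Through round $T_{ab}$, it determines all retirements and the main-run views of the other copies.

\begin{lemma}\label{lem:dom}
If $f\ge0$ is a function of $Z_{ab}$, then $\E[fV_{ab}]\le\E[fX_{ab}]$.
\end{lemma}
\begin{IEEEproof}
Fix a possible value $(c,\tau)$ of $Z_{ab}$, where $c$ denotes the other copies' coins. Given $c$, the attack is deterministic, and $T_{ab}$ is the first round with a public message, or $r$. So $Z_{ab}=(c,\tau)$ holds exactly when the other coins equal $c$ and the real players' coins fit $\tau$. The rest of $\cA_{ab}$ is one of the strategies in the definition of $v_{ab}(\tau)$. Hence $V_{ab}\le\E[X_{ab}\mid Z_{ab}]$.
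\end{IEEEproof}

A \emph{matching} is a set of pairs $(a,b)$ in which no sender and no receiver is repeated. The next lemma is the main tool of this section.

\begin{lemma}\label{lem:prod}
For every matching $\pi$, $\E\big[\prod_{e\in\pi}V_e\big]\ge\sigma^{|\pi|}$.
\end{lemma}
\begin{IEEEproof}
Let $H_i$ contain the coins of the unmatched copies. Let it also record what each matched copy attempts to send on the public channel and on the wires not leading to its partner, in rounds $1,\dots,i$ of the main run, up to and including its retirement. Everything that a pair of $\pi$ receives from outside in these rounds is a function of $H_i$.

Fix a possible value of $H_i$. By induction on the rounds, it occurs exactly when the unmatched coins are as recorded and each pair, fed the deliveries that this value dictates, produces its recorded outputs. This is a separate condition on the coins of each pair. So the pairs' coins are independent given $H_i$. For a pair $e$ with $T_e>i$, the condition says precisely that its coins fit $\tau_e^i$.

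Put $V_e^i=v_e(\tau_e^{\min\{i,T_e\}})$, a function of $H_i$, and condition on $H_i$ for some $i<r$. If $T_e\le i$, then $V_e^{i+1}=V_e^i$. The other pairs have independent next outputs $o_e$, with laws $\Pr[\,\cdot\mid\tau_e^i]$, and they satisfy
\[
V_e^{i+1}\ge\min_d v_e(\tau_e^i,o_e,d)\ge0.
\]
Independence and (\ref{eq:value}) give
\[
\E\Big[\prod_{e\in\pi} V_e^{i+1}\,\Big|\,H_i\Big]\ge\prod_{e\in\pi} V_e^i.
\]
The lemma follows because $V_e^0\ge\sigma$ and $V_e^r=V_e$.
\end{IEEEproof}

\subsection{Impossibility of One-Sided SMT-PD when $n\le2t$}

\begin{theorem}\label{the:main}
Let $n\le2t$ and $q\ge2$. Every $\varepsilon$-private protocol, with any number of rounds, has $\sigma^2\le\frac12+\varepsilon$. Consequently every $(\varepsilon,\delta,\beta)$-SMT-PD protocol satisfies
\[
\delta+\beta\ \ge\ 1-\sqrt{1/2+\varepsilon}\ \ge\ \alpha-\varepsilon/\sqrt2 .
\]
\end{theorem}

The idea is as follows. With two copies of each player, Lemma \ref{lem:prod} shows that $V_{00}V_{11}+V_{01}V_{10}$ has mean at least $2\sigma^2$. We bound this sum by the two values that involve the first copy to retire. If that copy is a receiver, its output can be right for only one of the two senders. If it is a sender, then either a receiver answers in public, or each receiver's output is known to an adversary.

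\begin{IEEEproof}
Take $s=j=2$, name two messages $0$ and $1$, and write $\bar a=1-a$. The \emph{first} copy is the one that retires earliest, with ties broken by index. (Only copies of the same role can retire together.) If none retires, $\cR_0$ is first. Let $F_a$ be the event that $\cS_a$ is first, and $G_b$ the event that $\cR_b$ is first. These four events partition the probability space. Each is determined by each of $Z_{00},Z_{01},Z_{10},Z_{11}$.

All values lie in $[0,1]$, so Lemma \ref{lem:prod} gives
\begin{align}
2\sigma^2&\le\E[V_{00}V_{11}+V_{01}V_{10}]\nonumber\\
&\le\sum_b\E[\one_{G_b}(V_{0b}+V_{1b})]\nonumber\\
&\quad+\sum_a\E[\one_{F_a}(V_{a0}+V_{a1})].\label{eq:split}
\end{align}

\noindent\underline{CASE 1.} [A receiver is first.] Suppose $m_0\ne m_1$. By Lemma \ref{lem:dom} and (B),
\begin{equation}\label{eq:receiver}
\E[\one_{G_b}(V_{0b}+V_{1b})]\le\sum_a\Pr[G_b,\,O_b=m_a]\le\Pr[G_b].
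\end{equation}

\noindent\underline{CASE 2.} [A sender is first.] For $\mu,\nu\in\{0,1\}$ let
\[
D_{ab}(\mu,\nu)=\E\big[\one_{F_a}(V_{ab}-\tfrac12)\big],
\]
computed with $m_a=\mu$ and $m_{\bar a}=\nu$. Apply (\ref{eq:split}) and (\ref{eq:receiver}) with $(m_0,m_1)=(0,1)$ and with $(1,0)$, and add. This gives
\begin{equation}\label{eq:goal}
4\sigma^2\le2+\sum_{a,b,\mu}D_{ab}(\mu,\bar\mu).
\end{equation}
It remains to bound the last sum by $4\varepsilon$.

Let $p_{ab}^{\mu\nu}$ be the distribution of the view of $\cA_{ab}$ when the real message is $\mu$ and the simulated sender holds $\nu$. For $F\in\{F_0,F_1\}$ put
\[
\gamma_{ab}(F)=\frac14\sum_\nu\sum_{w\in F}\big|p_{ab}^{0\nu}(w)-p_{ab}^{1\nu}(w)\big|,
\]
where $w$ ranges over the views for which $F$ occurs. The two events are disjoint, so privacy gives
\begin{equation}\label{eq:budget}
\gamma_{ab}(F_0)+\gamma_{ab}(F_1)\le\varepsilon.
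\end{equation}
If $\phi_0,\phi_1$ are functions of the view that take values in $[-\frac12,\frac12]$ and vanish outside $F$, then
\begin{equation}\label{eq:test}
\frac12\sum_\nu\Big|\sum_w\phi_\nu(w)\big(p_{ab}^{0\nu}(w)-p_{ab}^{1\nu}(w)\big)\Big|\le\gamma_{ab}(F).
\end{equation}

\begin{myclaim}\label{cla:other}
For all $a,b$,
\[
\sum_\mu D_{ab}(\mu,\bar\mu)\le\frac12\sum_{\mu,\nu}D_{ab}(\mu,\nu)+\gamma_{\bar a\bar b}(F_a).
\]
\end{myclaim}
\begin{IEEEproof}
The adversary $\cA_{\bar a\bar b}$ simulates both $\cS_a$ and $\cR_b$. On $F_a$ it follows the main run up to the round in which $\cS_a$ retires, so it knows $\tau_{ab}^{T_{ab}}$. Hence $\one_{F_a}(V_{ab}-\frac12)$ is a function of its view and of its simulated message $m_a$. The real message in this attack is $m_{\bar a}$. By (\ref{eq:test}),
\[
\frac12\sum_\mu|D_{ab}(\mu,0)-D_{ab}(\mu,1)|\le\gamma_{\bar a\bar b}(F_a).
\]
Each of two numbers is at most their mean plus half their distance, and the claim follows.
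\end{IEEEproof}

\begin{myclaim}\label{cla:own}
For each $a$,
\[
\frac12\sum_{b,\mu,\nu}D_{ab}(\mu,\nu)\le\sum_b\gamma_{a\bar b}(F_a).
\]
\end{myclaim}
\begin{IEEEproof}
On $F_a$ both receivers are in the audience of $\cS_a$. Let $F_a'\subseteq F_a$ be the event that neither drops out. On $F_a\setminus F_a'$ we have $X_{a0}+X_{a1}\le1$ by (A). So Lemma \ref{lem:dom} gives
\begin{align*}
\sum_bD_{ab}(\mu,\nu)&\le\E[\one_{F_a}(X_{a0}+X_{a1}-1)]\\
&\le\sum_b\E\big[\one_{F_a'}(\one[O_b^a=\mu]-\tfrac12)\big].
\end{align*}
Put $\psi_b=\one_{F_a'}(\one[O_b^a=0]-\frac12)$. The term for $b$ is at most $\E[\psi_b]$ when $\mu=0$, and at most $-\E[\psi_b]$ when $\mu=1$.

The adversary $\cA_{a\bar b}$ can compute $\psi_b$. It simulates $\cR_b$ and sees whether the real receiver uses the public channel. On $F_a'$ it follows the side run of $\cS_a$ to the end. Apply (\ref{eq:test}) to this adversary with $\phi_\nu=\psi_b$, and sum over $b$.
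\end{IEEEproof}

By the two claims, the sum in (\ref{eq:goal}) is at most
\[
\sum_{a,b}\big(\gamma_{\bar a\bar b}(F_a)+\gamma_{a\bar b}(F_a)\big)
=\sum_{a,b}\big(\gamma_{ab}(F_0)+\gamma_{ab}(F_1)\big).
\]
This is at most $4\varepsilon$ by (\ref{eq:budget}). Hence $4\sigma^2\le2+4\varepsilon$.
\end{IEEEproof}

\subsection{Stronger Bounds when Few Wires Are Honest}

\begin{theorem}\label{the:large}
Let $q\ge k\ge2$ and $\varepsilon'=\varepsilon+1/(q-k+1)$. Let $\Pi$ be $\varepsilon$-private, with any number of rounds. Then:

(i) $\sigma\le2/k+\varepsilon'$.

(ii) If $\Pi$ is one-sided, then for every $2\le j\le k$,
\[
\sigma^j\le\frac1{(k)_{j-1}}+j(j-1)\varepsilon'.
\]
\end{theorem}

Part (i) counts good executions. For part (ii), privacy stops a sender from delivering her message while two receivers remain. Every receiver but the last can then serve only one sender, which limits the sum over matchings.

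\begin{IEEEproof}
Take $s=k$, and let $(m_0,\dots,m_{k-1})$ be a uniformly random tuple of distinct messages. Given the others, $m_a$ is uniform on $q-k+1$ values. By Lemma \ref{lem:guess}, $\cA_{ab}$ guesses $m_a$ with probability at most $\varepsilon'$.

(i) Take $j=k$. Let $B_a$ index the members of the audience of $\cS_a$ that do not drop out; it is empty if $\cS_a$ never retires. If $b\in B_a$, then $\cA_{ab}$ follows this side run to the end. So it knows $B_a$ and the outputs of the other members. If $|B_a|\ge2$, let it guess $O_{b'}^a$, where $b'$ follows $b$ in the cyclic order on $B_a$.

For each $a$, the number of good executions of type (A) is then at most one plus the number of correct guesses of $m_a$. For each $b$, at most one execution of type (B) is good. Taking expectations gives $k^2\sigma\le2k+k^2\varepsilon'$.

(ii) No copy ever drops out, since one of the attacks would then produce a two-sided execution. For $b'\ne b$, let $L_{abb'}$ be the event
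\[
T(\cS_a)<\min\{T(\cR_b),T(\cR_{b'})\}.
\]
It is determined by $Z_{ab}$. When it occurs, $\cA_{ab'}$ can use $O_b^a$ as its guess. Lemma \ref{lem:dom} and (A) give $\E[\one_{L_{abb'}}V_{ab}]\le\varepsilon'$.

Put $U_{ab}=0$ if some $L_{abb'}$ occurs, and $U_{ab}=V_{ab}$ otherwise. Then $\E[V_{ab}-U_{ab}]\le(j-1)\varepsilon'$. Let $\pi$ range over the $(k)_j$ matchings that cover all $j$ receivers. The following claim is proved in the Appendix.

\begin{myclaim}\label{cla:perm}
For any fixed distinct messages,
\[
\E\Big[\sum_\pi\prod_{e\in\pi}U_e\Big]\le k-j+1.
\]
\end{myclaim}

Since $0\le U_e\le V_e\le1$, we have $\prod V_e\le\prod U_e+\sum(V_e-U_e)$. Summing Lemma \ref{lem:prod} over $\pi$ gives
\[
(k)_j\,\sigma^j\le k-j+1+(k)_j\,j(j-1)\varepsilon'.
\]
Divide by $(k)_j=(k-j+1)(k)_{j-1}$.
\end{IEEEproof}

\section{An Optimal Protocol for $n/2\le t<2n/3$}
We transform the following protocol of Shi et al., which we use as a black box.

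\begin{theorem}[{\cite[Theorem 5]{SJST}}]\label{the:base}
For $t<n$, $q\ge2$ and $0<\eta<1$, there is a perfectly private three-round protocol $\Pi_{\rm base}$ with reliability error at most $\eta$. In round 1, $\cS$ uses only the wires. In round 2, $\cR$ only publishes a string $y$. In round 3, $\cS$ only publishes a string $z$. The running time is polynomial in $n$, $\log q$ and $\log(1/\eta)$.
\end{theorem}

We pad $y$ to a fixed length $L$.

\subsection{Our Construction}
Assume $2h\le n<3h$. The receiver first tries to send $y$ over the wires. Either $\cS$ learns $y$, or she is left with two candidates. In the second case each player faces at most two apparent partners, one of them real. The players then schedule times at which to speak, so that silence at a scheduled time exposes an impostor. Only a player who speaks at the very first time takes a risk.

The protocol $\Pi_\theta$ has a parameter $\theta\in[0,1]$. The players alternate, with $\cS$ in the odd rounds, and send nothing unless told to. All coins not belonging to $\Pi_{\rm base}$ are fresh.

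\smallskip
\noindent\emph{\underline{Ports and closing.}} Each player will hold one or two disjoint sets of wires, called \emph{ports}. To send on a port is to send on all its wires. The string \emph{read} on a port is the one delivered by at least $h$ of its wires, or $\bot$ if there is none. Each port of $\cS$ belongs to a candidate for $y$, and each port of $\cR$ has a label.

At some point a player \emph{closes with} a port. This cancels all other instructions and ends the protocol as follows.
\begin{itemize}
\item If $\cS$ closes, she computes $z$ from the port's candidate and publishes it. Then $\cR$ decodes as in $\Pi_{\rm base}$.
\item If $\cR$ closes, he publishes $y$ and the port's label. Then $\cS$ computes $z$ from $y$ and sends it on all wires. If the label is not the set of wires on which she received $y$ in round 2, she also publishes $z$ with probability $\theta$. Finally $\cR$ decodes the published $z$ if there is one, and otherwise the string read on his port.
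\end{itemize}

\noindent\emph{\underline{Stage 1: forming the ports.}}
\begin{enumerate}
\item $\cS$ runs round 1 of $\Pi_{\rm base}$.
\item $\cR$ computes $y$ and sends it on all wires. A \emph{candidate} is an $L$-bit string that reaches $\cS$ on at least $h$ wires. Its port is the set of wires that delivered it.
\item If there is one candidate, $\cS$ closes with its port. Otherwise she sends on each port $C$ a description of $C$.
\item Whenever $|C|<2h$ and at least $h$ wires of $C$ deliver the description of $C$, $\cR$ makes those wires a port with label $C$. If he has only one port, he closes with it.
\end{enumerate}

\noindent\emph{\underline{Stage 2: shortening the candidates.}} This is the colour reduction of Cole and Vishkin \cite{CV86}, with checks added. The \emph{colour} $c$ of $\cR$ is initially $y$. The colour of each port of $\cS$ is initially its candidate. A player whose check fails on a port closes with the other port in the next round.

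In an \emph{exchange}, $\cS$ sends on each port the colour of her other port. Then $\cR$ reads $d_1,d_2$ on his ports, and checks that each has the length of $c$ and differs from $c$. While the colours have more than 10 bits, the players repeat these steps.
\begin{enumerate}
\item They perform an exchange.
\item $\cR$ picks positions $i_1,i_2$ with $c[i_1]\ne d_1[i_1]$ and $c[i_2]\ne d_2[i_2]$. His new colour is $(i_1,c[i_1],i_2,c[i_2])$, and he sends it on both ports.
\item On each port, $\cS$ checks that she reads two position--bit pairs, that both agree with the old colour of this port, and that at least one disagrees with the old colour of the other port. The strings read become the new colours.
\end{enumerate}
The stage ends with one more exchange. Colours are now read as integers in $[0,N)$, where $N=2^{10}$. The port of $\cS$ with the larger colour is \emph{high} and the other is \emph{low}. We call $\cR$ a \emph{peak} if $c>\max\{d_1,d_2\}$.

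\smallskip
\noindent\emph{\underline{Stage 3: passing a token.}}
\begin{enumerate}
\item If $\cR$ is a peak, he picks a uniformly random port, sends \textsf{token} on it, and \emph{watches} it.
\item If $\cS$ reads \textsf{token} on her high port, she becomes \emph{active} and sends \textsf{offer} on her low port.
\item If $\cR$ is not a peak and reads \textsf{offer} on some port, he becomes a \emph{listener} and watches the first such port. If he is neither a peak nor a listener, he watches a port on which he read $\max\{d_1,d_2\}$.
\item If $\cS$ is active, she sends \textsf{go} on her high port with probability $2\alpha$, and on her low port otherwise.
\end{enumerate}

\noindent\emph{\underline{Stage 4: waiting.}} Number the following rounds as times $0,1,2,\dots$, so that $\cR$ has the even times. Put $\Lambda(x)=2(N-x)+2$. Each player is covered by exactly one rule of Table \ref{tbl:rules}, and closes as it prescribes unless the other player has closed earlier.

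\begin{table*}
\centering
\caption{The closing rules in Stage 4 of $\Pi_\theta$}
\label{tbl:rules}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|c|l|}
\hline
\textbf{Rule} & \textbf{Situation} & \textbf{Time} & \textbf{Closes with}\\
\hline
R1 & $\cR$ is a peak and read \textsf{go} on the watched port & 0 & the unwatched port\\
R2 & $\cR$ is a listener and read \textsf{go} on the watched port & 0 & the watched port with probability $\alpha$, else the other\\
R3 & $\cR$ is a listener and did not read \textsf{go} there & 2 & the unwatched port\\
R4 & $\cR$ is a peak and did not read \textsf{go} there & 4 & the unwatched port\\
R5 & $\cR$ is neither, and $d=\max\{d_1,d_2\}$ & $\Lambda(d)+2$ & the unwatched port\\
\hline
S1 & $\cS$ sent \textsf{go} on the high port & 1 & the low port\\
S2 & $\cS$ sent \textsf{go} on the low port & 3 & the high port\\
S3 & $\cS$ is not active, and her high port has colour $d$ & $\Lambda(d)+1$ & the low port\\
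\hline
\end{tabular}
\end{table*}

\begin{theorem}\label{the:protocol}
Let $n/2\le t<2n/3$, $q\ge2$, $0<\eta<1$ and $\theta\in[0,1]$. Then $\Pi_\theta$ is a
\[
\big(0,\ (1-\theta)\alpha+\eta,\ \theta\alpha\big)\text{-SMT-PD}
\]
protocol in which each player uses the public channel at most once. It has $O(\log^*(nq/\eta))$ rounds, and runs in time polynomial in $n$, $\log q$ and $\log(1/\eta)$.
\end{theorem}

We count a biased coin toss as one step. With fair bits only, rounding the three biases to $O(\log(1/\eta))$ bits changes $\delta$ and $\beta$ by $O(\eta)$ and does not affect privacy.

\begin{IEEEproof}
At least $h$ wires are never corrupted, so $y$ is a candidate. Call its port the \emph{true} port of $\cS$. A player's ports are disjoint and have at least $h$ wires each, so there are at most two. If $\cS$ has two, each has at most $n-h<2h$ wires. Then $\cR$ has a port labelled by her true port, and we call it his true port. Any other port is \emph{false}.

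The true ports are determined in Stage 1. If the protocol passes round 3, both contain every wire that is never corrupted, and both have fewer than $2h$ wires. So whatever one player sends on the true port, or on all wires, the other reads on the true port. This remains so under later corruptions.

\begin{myclaim}\label{cla:true}
Some player closes. Except under rules R1 and R2, a player closes only with the true port.
\end{myclaim}
\begin{IEEEproof}
In Stage 1, a player's only port is the true one.

In Stage 2, the true port of $\cS$ always has colour $c$, and her two colours are always different. This holds initially. If it holds before an iteration, then all checks on true ports pass, so a failed check leads to closing with the true port. If all checks pass, then both pairs in the first port's new colour agree with its old colour, while some pair in the second port's new colour does not. So the new colours differ. The check on the true port also passes in the final exchange.

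In Stage 4 both players have a scheduled time, so one of them closes. The time of $\cR$ is at most $\Lambda(c)$. Indeed $\Lambda(c)\ge4$, and in R5 we have $d>c$, so $\Lambda(d)+2\le\Lambda(c)$. The time of $\cS$ is at most $\Lambda(d)+1$, where $d$ is her high colour.

For each rule other than R1 and R2, suppose that the port it rejects is true. We show that the other player is scheduled earlier, so the rule is not carried out.
\begin{itemize}
\item S1: The high port is true. Then $\cR$ sent the token on his true port and reads \textsf{go} there. His time is $0$.
\item R3: The watched port is true. Then $\cS$ is active and her low port is true. She did not send \textsf{go} on it, so her time is $1$.
\item S2: The low port is true. Then $\cR$ read a colour larger than $c$, and he read \textsf{offer}. He is a listener, with time at most $2$.
\item R4: The watched port is true. Since $\cR$ is a peak, the true port of $\cS$ is high. She is active, with time at most $3$.
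\item S3: The high port is true. Then $c=d$, and the time of $\cR$ is at most $\Lambda(d)$.
\item R5: The watched port is true. Then $d>c$ is the high colour of $\cS$, and her time is at most $\Lambda(d)+1$.
\end{itemize}
This proves the claim.
\end{IEEEproof}

\begin{myclaim}\label{cla:risk}
$\cR$ closes with a false port with probability at most $\alpha$.
\end{myclaim}
\begin{IEEEproof}
By Claim \ref{cla:true}, only R1 and R2 matter. Condition on any history that completes Stage 2 with no failed check.

Suppose $\cR$ is a peak. Then the true port of $\cS$ is high. He errs only if he watches his true port and she then sends \textsf{go} on her high port. This has probability $\frac12\cdot2\alpha=\alpha$.

Otherwise, condition also on the history through step 3 of Stage 3, and suppose $\cR$ is a listener. Neither the coin of step 4 nor that of R2 has been tossed yet. If he watches the false port, he errs only by closing with the watched port, which has probability at most $\alpha$. If he watches the true port, then $\cS$ is active and her low port is true. He reads \textsf{go} with probability $1-2\alpha$, and then errs with probability $1-\alpha$. The product is $(\sqrt2-1)/\sqrt2=\alpha$.
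\end{IEEEproof}

\begin{itemize}
\item \textbf{Perfect privacy:} By Claim \ref{cla:true}, $\cS$ computes $z$ exactly once, and always from the real $y$. All traffic after round 1, other than $z$, depends only on $y$, fresh coins and the adversary's actions.

Given an adversary $\cA$ against $\Pi_\theta$, define $\cA'$ against $\Pi_{\rm base}$ as follows. It runs $\cA$ in round 1 and corrupts a wire whenever $\cA$ does. After reading $y$ on the public channel, it simulates the stages for $\cA$ until $z$ is needed. It then reads $z$ on the public channel and completes the simulation. For every message, this gives the view of $\cA$ its correct distribution, as a function of the view of $\cA'$. So $\Pi_\theta$ inherits perfect privacy.

\item \textbf{Reliability:} In this coupling the two receivers have the same output whenever $\cR$ decodes the real $z$. He does so unless he closes with a false port and $\cS$ does not publish $z$. By Claim \ref{cla:risk}, $\delta\le\eta+(1-\theta)\alpha$.

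\item \textbf{Public use:} An execution is two-sided only if $\cR$ closes with a false port and $\cS$ then publishes $z$. Hence $\beta\le\theta\alpha$.

\item \textbf{Complexity:} An iteration of Stage 2 takes two rounds and changes the colour length from $\ell$ to $2\lceil\log_2\ell\rceil+2$. This is less than $\ell$ when $\ell>10$, so there are $O(\log^*L)$ iterations. The other stages take $2N+O(1)$ rounds, a constant that we have not optimized. All added computation is polynomial in $n$ and the lengths of $y$ and $z$.
\end{itemize}
This completes the proof.
\end{IEEEproof}

\subsection{Comparisons with the Lower Bounds}
Theorems \ref{the:main} and \ref{the:protocol} together give the following.

\begin{corollary}\label{cor:exact}
Let $n/2\le t<2n/3$ and $q\ge2$. The closure of the set of pairs $(\delta,\beta)\in[0,1]^2$ achieved by perfectly private protocols is
\[
\{(\delta,\beta)\in[0,1]^2:\ \delta+\beta\ge1-1/\sqrt2\}.
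\]
The infimum of $\delta$ over all $r$ and all perfectly private $(r,1)$-round protocols is $1-1/\sqrt2$.
\end{corollary}

For $\varepsilon=0$ and $q\ge8$, both parts of Theorem \ref{the:old} give $\delta\ge5/16>\alpha$. For small $\eta$, the protocol $\Pi_0$ is therefore more reliable than every perfectly private one-invocation protocol that has a fixed invoker or three rounds.

For general $k$, take the supremum of $1-\delta$ over perfectly private one-sided protocols. It is nonincreasing in $q$. Let $\sigma^*(n,t)$ be its limit as $q\to\infty$.

\begin{corollary}\label{cor:large}
For $n\le2t$,
\[
\frac1k\le\sigma^*(n,t)\le\frac{1+O(\sqrt{\ln k/k})}{k}.
\]
Moreover, $\sigma^*(n,t)=1/\sqrt2$ if $k=2$, and $\sigma^*(n,t)\le6^{-1/3}$ if $k\ge3$.
\end{corollary}
\begin{IEEEproof}
Modify $\Pi_{\rm base}$ so that $\cS$ sends $z$ on all wires instead of publishing it. At most $k$ strings reach $\cR$ on $h$ or more wires, and $z$ is among them. He decodes a uniformly random one. This protocol is perfectly private and one-sided, and succeeds with probability at least $(1-\eta)/k$. This gives the lower bound.

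Theorem \ref{the:large}(ii) gives $\sigma^*\le((k)_{j-1})^{-1/j}$. For $j\le k/2$, the inequality $1-x\ge e^{-2x}$ on $[0,\frac12]$ gives $(k)_{j-1}\ge k^{j-1}e^{-j^2/k}$. Hence
\[
\sigma^*\le\frac1k\exp\Big(\frac{\ln k}{j}+\frac jk\Big).
\]
For large $k$, take $j=\lceil\sqrt{k\ln k}\,\rceil$. The last two statements follow from Theorems \ref{the:main} and \ref{the:protocol}, and from the choice $j=3$.
\end{IEEEproof}

\section{Conclusion and Further Research}
When $n\le2t$, no number of rounds and no adaptive choice of the speaker gives secure transmission with only one player on the public channel. Adaptivity does reduce the error. With perfect privacy and $n/2\le t<2n/3$, the infimum of $\delta+\beta$ is exactly $1-1/\sqrt2$.

Three questions remain. We do not know the exact value of $\sigma^*(n,t)$ for $k\ge3$, or the exact tradeoff for constant $\varepsilon>0$. We also do not know whether $1-1/\sqrt2$ can be approached in a bounded number of rounds.

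\appendix[Proof of Claim \ref{cla:perm}]
Let $A$ be a set of sender indices and $B$ a set of receiver indices, with $1\le|B|\le|A|$. Let $Y(A,B)$ be the sum of $\prod_{e\in\pi}U_e$ over the matchings $\pi\subseteq A\times B$ that cover $B$.

For $1\le i\le r+1$, call a random variable $f\ge0$ \emph{$(A,B,i)$-admissible} if it has two properties:
\begin{itemize}
\item it vanishes unless $T(\cR_b)\ge i$ for all $b\in B$;
\item it is determined by the retirements through round $\min\{i,r\}$, together with the main-run views through that round of the senders outside $A$ and the receivers outside $B$.
\end{itemize}
We show by induction on $|B|$ that every such $f$ satisfies
\begin{equation}\label{eq:induction}
\E[f\,Y(A,B)]\le(|A|-|B|+1)\,\E[f].
\end{equation}
The claim is the case $f=1$ and $i=1$, with all indices in $A$ and $B$.

If $|B|=1$, then $Y(A,B)\le|A|$, and (\ref{eq:induction}) holds.

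Let $|B|\ge2$. For $b\in B$ and $i\le u\le r+1$, consider the event that $T(\cR_b)=u$ and that $b$ is the smallest index minimizing this time over $B$. Let $f_{bu}$ be $f$ times its indicator. Then $f=\sum_{b,u}f_{bu}$. For each $b$,
\[
Y(A,B)=\sum_{a\in A}U_{ab}\,Y(A\setminus\{a\},B\setminus\{b\}).
\]
Where $f_{bu}>0$ we have $T_{ab}\le\min\{u,r\}$. There $U_{ab}$ is determined by the retirements and the views of $\cS_a$ and $\cR_b$ through that round. So $f_{bu}U_{ab}$ is $(A\setminus\{a\},B\setminus\{b\},u)$-admissible, and the induction hypothesis gives
\begin{equation}\label{eq:step}
\E[f_{bu}Y(A,B)]\le(|A|-|B|+1)\sum_{a\in A}\E[f_{bu}U_{ab}].
\end{equation}

Suppose $f_{bu}>0$. If $T(\cS_a)<u$, then $\cS_a$ retires before $\cR_b$ and before another receiver in $B$, so $U_{ab}=0$. Otherwise $U_{ab}=V_{ab}$. Hence $f_{bu}U_{ab}=gV_{ab}$, where
\[
g=f_{bu}\,\one[T(\cS_a)\ge u].
\]
This $g$ is a function of $Z_{ab}$. Indeed, $Z_{ab}$ determines whether $T(\cR_b)=u\le T(\cS_a)$. If this fails, then $g=0$. If it holds, then $T_{ab}=\min\{u,r\}$, so $Z_{ab}$ determines everything on which $f_{bu}$ depends.

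By Lemma \ref{lem:dom} and (B),
\[
\E[f_{bu}U_{ab}]\le\E[gX_{ab}]\le\E\big[f_{bu}\one[O_b=m_a]\big].
\]
The messages are distinct, so the sum over $a$ is at most $\E[f_{bu}]$. Substituting in (\ref{eq:step}) and summing over $b$ and $u$ proves (\ref{eq:induction}). \hfill$\blacksquare$

\end{document}
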